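# How much of the strongest massless column survives damping? An exact optimum for a follower load and a viscoelastic support

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how damping changes the largest follower load that a massless column can carry stably when $n$ point masses, one of them at the loaded end, are chosen and placed optimally. Three damping mechanisms are considered, one at a time, in the linear theory.

When energy is lost only in a viscoelastic rotational support, we solve the problem for every $n$ and every continuous positive bending stiffness. The maximal critical load is the $n$th Euler load of the hinged column, whatever the positive stiffness and viscosity of the support. It is attained with finite mass ratios, and only when the masses sit at the nodes of the $n$th Euler mode. For a uniform column this gives $\kappa=n\pi$, where $\kappa^2$ is the dimensionless load.

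For a uniform, rigidly clamped column we prove three further results. Without damping, the supremum of $\kappa$ is at least the value conjectured by Kirillov and Overton, and exceeds it by less than $0.22$. With vanishing Kelvin–Voigt viscosity it lies between $2.5n-O(1)$ and $2.62(n+\frac12)$. With any nonzero uniform viscous drag it is at most $2\pi$, for all mass distributions.

## 1. Introduction

Take an elastic rod that is held at its base and compressed at its tip by a force that stays tangent to it. If the rod is uniform and clamped, it flutters at the dimensionless load $p=\kappa^2\approx20.05$ [1]. If all its mass is moved to the tip, it loses stability at $p=\kappa_0^2\approx20.19$, where $\kappa_0\approx4.4934$ is the first positive root of $\tan\kappa=\kappa$ [2].

Kirillov and Overton [3] found that a massless rod does much better when it carries several well chosen point masses. They conjectured that with $n$ masses the supremum of the critical value of $\kappa$ is $\kappa_0+(n-1)\pi$. Their evidence was an analysis of the stability boundaries for $n=2$ and numerical optimization for $n\le5$.

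That model has no dissipation, and since Ziegler [4] it has been known that arbitrarily weak damping can lower a flutter load by a finite amount. For the rod with a single end mass, the critical load falls to about $7.5$ under vanishing material viscosity and to about $16.55$ under vanishing air drag [5]. The effect has been observed in experiments [6]. Damped columns have been optimized numerically [7], and mass optimization has been studied for the damped two-link pendulum [8]. We know of no work asking what damping does to the gain of $\pi$ per mass predicted in [3].

The purpose of this paper is to answer that question. The answer depends strongly on where the energy is lost. For a uniform rod, with each mechanism acting alone, it is as follows.

| Dissipation | Supremum of the critical $\kappa$ with $n$ masses |
|---|---|
| None | in $[\kappa_0+(n-1)\pi,\ \kappa_0+(n-1)\pi+0.22)$ |
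| In the support, of any strength | exactly $n\pi$, and attained |
| In the material, vanishingly small | between $2.5n-O(1)$ and $2.62(n+\frac12)$ |
| Uniform drag, of any strength | at most $2\pi$ |

Our main contribution, in Section 3, is the exact solution for a dissipative support. It covers nonuniform rods and also identifies the weakest column. It further gives the supremal load $\frac43\pi^2n^2$ when the profile of the massless rod is optimized at fixed volume together with the masses.

Section 4 treats the undamped column. We prove that the load conjectured in [3] can be approached for every $n$, and we give the positions of all the masses. We do not close the remaining gap of $0.22$. Sections 5 and 6 treat material viscosity and drag.

Several of our tools are classical. The placement of supports at the nodes of a higher buckling mode comes from Courant's minimax principle; see [9]. Stabilizing a matrix by a rapidly decreasing diagonal factor is the idea of Fisher and Fuller [10]. The Hermite–Biehler theorem is a standard tool for systems with one damper [11]. Flutter loads that do not depend on the strength of a single damper were found for other structures in [12].

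## 2. A massless column with $n$ masses and its associated continuous beam

The rod occupies $[0,1]$ and has continuous bending stiffness $B>0$. It is *uniform* if $B\equiv1$. A *design* consists of positions $0=\alpha_0<\alpha_1<\dots<\alpha_n=1$ and masses $\mu_1,\dots,\mu_n>0$. Put $M=\operatorname{diag}(\mu_j)$. Coincident or vanishing interior masses give a design with smaller $n$, so allowing them would not affect our upper bounds.

Let $S(t,x)$ be the solution in $x$ of

$$Bv''+pv=0,\qquad v(t)=0,\quad v'(t)=1. \tag{2.1}$$

It is antisymmetric in $(t,x)$ and entire in $p$. The *Euler loads* $p_1<p_2<\cdots$ are the Dirichlet eigenvalues of this differential equation on $[0,1]$. In the uniform case $p_j=j^2\pi^2$.

We use the following consequence of Sturm's theorem. If $p$ is below the first Dirichlet eigenvalue of a closed interval, then $S(t,x)>0$ for all $t<x$ in that interval. At the first eigenvalue this remains true except when $t$ and $x$ are the two endpoints.

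Apply transverse forces $f_j$ at the points $\alpha_j$. Let $y$ be the deflection, with $y(0)=0$ and $y'(0)=\psi$, and let $u=By''$ be the bending moment. Then $u''+py''=\sum f_j\delta_{\alpha_j}$. The follower boundary conditions say that $u$ and $u'$ vanish just beyond the tip. Hence $u(t)=\sum_{\alpha_j>t}f_jS(t,\alpha_j)$, and the displacements $w_j=y(\alpha_j)$ satisfy

$$w=Gf+\psi\alpha,\qquad u(0)=\varphi^Tf, \tag{2.2}$$

where $\alpha=(\alpha_1,\dots,\alpha_n)^T$ and

$$\varphi_j=S(0,\alpha_j),\qquad G_{ij}=\int_0^{\min(\alpha_i,\alpha_j)}(\alpha_i-t)\,S(t,\alpha_j)\,\frac{dt}{B(t)}.$$

In motion, $f=-M\ddot w$. For a rigid clamp, $\psi=0$. As in [3], the undamped clamped column is stable when the eigenvalues of $GM$ are positive and semisimple. In every model, the *critical load* $p_{\rm crit}$ is the supremum of those $p$ for which the column is stable throughout $[0,p)$.

A support with rotational compliance $F$, so that $\psi=Fu(0)$, replaces $G$ by

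$$G_F=G+F\alpha\varphi^T.$$

Let $D_k(p,F)$ be the $k$th leading principal minor of $G_F$, with $D_0=1$, and put $d_k=D_k/D_{k-1}$. Each $D_k$ is affine in $F$.

These minors can be computed one span at a time. With integrals over $[\alpha_{k-1},\alpha_k]$, define

$$\ell_k=\alpha_k-\alpha_{k-1},\qquad s_k=\ell_kS(\alpha_{k-1},\alpha_k),\qquad J_k=\iint_{t<x}\frac{(x-t)S(t,x)}{B(t)B(x)}\,dt\,dx,$$

$$\begin{pmatrix}a_k&e_k\\ \tilde e_k&\tilde a_k\end{pmatrix}
=\int\begin{pmatrix}\alpha_k-t\\ t-\alpha_{k-1}\end{pmatrix}
\begin{pmatrix}S(t,\alpha_k)&S(\alpha_{k-1},t)\end{pmatrix}\frac{dt}{B(t)}.$$

Evaluated at two points $t<x$, the two pairs of functions in the last integral have determinants $\ell_k(x-t)$ and $S(\alpha_{k-1},\alpha_k)S(t,x)$. The Cauchy–Binet formula therefore gives

$$a_k\tilde a_k-e_k\tilde e_k=s_kJ_k. \tag{2.3}$$

For a uniform span of length $\ell$, with $\theta=\kappa\ell$,

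$$a=\tilde a=\frac{\sin\theta-\theta\cos\theta}{\kappa^3},\quad e=\tilde e=\frac{\theta-\sin\theta}{\kappa^3},\quad s=\frac{\theta\sin\theta}{\kappa^2},\quad J=\frac{2-2\cos\theta-\theta\sin\theta}{\kappa^4}. \tag{2.4}$$

The first lemma is a form of the three-moment equation for beam-columns [13].

**Lemma 1.** *Starting from $F_0=F$, we have, as meromorphic functions of $(p,F)$,*

$$d_k=a_k+s_kF_{k-1},\qquad\text{where}\quad F_k=\frac{J_k+\tilde a_kF_{k-1}}{a_k+s_kF_{k-1}}, \tag{2.5}$$

*and*

$$\partial_Fd_k=s_k\prod_{j<k}\frac{e_j\tilde e_j}{d_j^2}. \tag{2.6}$$

*Proof.* It suffices to work near $(p,F)=(0,0)$, where no denominator in (2.5) vanishes. Suppose $y$ vanishes at both ends of span $k$. Integrating $y''=u/B$ shows that the slopes and moments at the left and right ends satisfy

$$s_ky'_L=-(a_ku_L+e_ku_R),\qquad s_ky'_R=\tilde e_ku_L+\tilde a_ku_R. \tag{2.7}$$

If $y'_L=F_{k-1}u_L$, then eliminating $u_L$ and using (2.3) gives $y'_R=F_ku_R$. By induction, $y'(\alpha_k)=F_ku(\alpha_k)$ whenever $w_1=\dots=w_k=0$.

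The Schur complement $d_k$ is the value of $w_k$ when $f_k=1$, the later forces vanish, and the earlier forces make $w_1=\dots=w_{k-1}=0$. On span $k$ we then have $u=S(\cdot,\alpha_k)$. Thus $w_k=a_k+\ell_ky'(\alpha_{k-1})=a_k+s_kF_{k-1}$.

Finally, (2.3) gives $\partial F_k/\partial F_{k-1}=e_k\tilde e_k/d_k^2$, and (2.6) follows. ∎

If every mass is held fixed, the follower force acts like a dead load, because the tip cannot move sideways. This links $D_n$ to conservative buckling problems.

**Lemma 2.**

*(i) The zeros of $D_n(\cdot,0)$ are the buckling loads $0<q_1\le q_2\le\cdots$ of the beam clamped at $0$ and simply supported at $\alpha_1,\dots,\alpha_n$. The order of each zero is at least the multiplicity of that load. For the uniform rod, $q_i<(n+i-\frac12)^2\pi^2$.*

*(ii) The function $\partial_FD_n$ has a zero in $(0,p_n]$. It has a zero in $(0,p_n)$ unless $\alpha_1,\dots,\alpha_{n-1}$ are the interior zeros of the $n$th Euler mode.*

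*Proof.* Solutions $(f,\psi)$ of $Gf+\psi\alpha=0$ correspond bijectively to deflections with these properties: $y$ vanishes at every $\alpha_j$, $(By'')''+py''=0$ on each span, $y'$ and $u$ are continuous, and $u(1)=0$. The force $f_j$ is the jump of $u'$ at $\alpha_j$.

Adding either $\psi=0$ or $u(0)=0$ gives the self-adjoint eigenvalue problem for the quotient

$$\int_0^1B|y''|^2\Big/\int_0^1|y'|^2$$

under the constraints $y(\alpha_j)=0$, with a clamped or a hinged base respectively. By (2.2), the eigenspaces are the kernels of

$$G\qquad\text{and}\qquad\begin{pmatrix}G&\alpha\\ \varphi^T&0\end{pmatrix}.$$

Their determinants are $D_n(p,0)$ and $-\partial_FD_n$. The determinant of an analytic matrix function vanishes to order at least the dimension of its kernel.

Now remove the $n-1$ interior constraints. For the uniform rod with a clamped base, the $j$th eigenvalue becomes the square of the $j$th positive root of $\tan\kappa=\kappa$. That root is less than $(j+\frac12)\pi$, and the minimax principle with $j=n+i-1$ completes (i).

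With a hinged base, $By''+py$ is linear and vanishes at both ends, so the eigenvalues become $p_1,p_2,\dots$. Some nonzero combination of the first $n$ modes satisfies the $n-1$ interior constraints. Its quotient is at most $p_n$, with equality only if it is the $n$th mode. That mode has exactly $n-1$ interior zeros, which proves (ii). ∎

We call the masses *$\varepsilon$-graded* if $\mu_{k+1}\le\varepsilon\mu_k$ for all $k$. The next lemma is the Fisher–Fuller construction [10], made uniform in the parameters.

**Lemma 3.** *Fix the positions and a compact set $K\subset\mathbb C^2$ on which $D_1,\dots,D_n$ do not vanish. For $\varepsilon$-graded masses with $\varepsilon$ small, the eigenvalues $\lambda_k(p,F)$ of $G_FM$ are simple and holomorphic near $K$, and real for real arguments. As $\varepsilon\to0$, $\lambda_k/\mu_k\to d_k$ uniformly on $K$, together with all derivatives.*

*Proof.* Expand $\det(I+\zeta G_FM/\mu_k)$ in principal minors and divide by $\prod_{i<k}(\mu_i/\mu_k)$. The minor with index set $T$ acquires the factor

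$$\zeta^{|T|}\prod_{i<k,\ i\notin T}\frac{\mu_k}{\mu_i}\prod_{i>k,\ i\in T}\frac{\mu_i}{\mu_k}.$$

For bounded $\zeta$, the result is therefore $\zeta^{k-1}(D_{k-1}+\zeta D_k)+O(\varepsilon)$, uniformly on a neighbourhood of $K$.

By Rouché's theorem there is exactly one root $\zeta_k$ near $-1/d_k$, and it converges to $-1/d_k$. It is holomorphic, and real for real arguments. The eigenvalues $\lambda_k=-\mu_k/\zeta_k$ have distinct moduli for small $\varepsilon$. Cauchy's estimates give convergence of the derivatives. ∎

## 3. Analytical derivation of the maximal load for the column on a viscoelastic support

Let the base resist rotation through a spring and a dashpot:

$$u(0)=c\psi+b\dot\psi,\qquad b,c>0.$$

A large $c$ models a clamp that is almost rigid. Write $\det(I+zG_FM)=C(z)+FH(z)$, so that

$$C(z)=\det(I+zGM),\qquad H(z)=z\,\varphi^TM\operatorname{adj}(I+zGM)\,\alpha.$$

Motions proportional to $e^{\sigma\tau}$, with $\tau$ the time, exist when $\sigma$ is a root of

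$$\chi(\sigma)=\det\begin{pmatrix}I+\sigma^2GM&-\alpha\\ \sigma^2\varphi^TM&c+b\sigma\end{pmatrix}=(c+b\sigma)C(\sigma^2)+H(\sigma^2). \tag{3.1}$$

The column is *stable* if $\chi$ has $2n+1$ roots in the open left half-plane. As in [3], a root at infinity counts as a loss of stability.

**Theorem 1.** *Let $B$ be continuous and positive, let $n\ge1$, and let $b,c>0$.*

*(a) The critical load of any design is independent of $b$ and $c$, and*

$$p_1\le p_{\rm crit}\le p_n.$$

*(b) If $p_{\rm crit}=p_n$, then $\alpha_1,\dots,\alpha_{n-1}$ are the interior zeros of the $n$th Euler mode. With these positions there is an $\varepsilon>0$, depending on $B$ and $n$, such that all $\varepsilon$-graded masses give $p_{\rm crit}=p_n$.*

*(c) The infimum of $p_{\rm crit}$ over all designs with $n$ masses is $p_1$.*

### 3.1 A stability criterion and the upper bound

We use the Hermite–Biehler theorem [14, Ch. XV] in partial fraction form. Let $g,h$ be real polynomials with $\deg h\le\deg g=n$. Then all roots of $h(\sigma^2)+\sigma g(\sigma^2)$ lie in the open left half-plane if and only if

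$$\frac{h(z)}{zg(z)}=\frac{\rho_0}{z}+\sum_{k=1}^n\frac{\rho_k}{z+\omega_k^2}$$

with distinct $\omega_k>0$ and with $\rho_0,\dots,\rho_n>0$.

Take $h=cC+H$ and $g=bC$. When the eigenvalues $\lambda_k$ of $GM$ are simple, let $r_k=\partial_F\lambda_k$ at $F=0$. Differentiating $C+FH=\prod(1+z\lambda_k)$ in $F$ gives

$$b\,\frac{h(z)}{zg(z)}=\frac cz+\sum_k\frac{r_k}{1+z\lambda_k}.$$

Hence

$$\text{the column is stable}\iff\text{all }\lambda_k\text{ are positive and simple, and all }r_k>0. \tag{3.2}$$

Neither $b$ nor $c$ appears in this condition.

Differentiating the determinant and the trace of $G_FM$ shows that a stable column satisfies

$$\frac{\partial_FD_n}{D_n(p,0)}=\sum_k\frac{r_k}{\lambda_k}>0,\qquad \sum_j\mu_j\alpha_j\varphi_j=\sum_kr_k>0. \tag{3.3}$$

The first inequality and Lemma 2(ii) give $p_{\rm crit}\le p_n$, together with the first assertion of (b).

For $p_1<p<p_2$ we have $\varphi_n=S(0,1)<0$. The second inequality then fails if the end mass is large enough compared with the others. Thus the infimum in (c) is at most $p_1$.

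### 3.2 Attainment of the upper bound

Place the masses at the zeros of the $n$th Euler mode in $(0,1]$. Every span then has first Dirichlet eigenvalue $p_n$.

On the closed interval $0\le p\le p_n$, the quantities $a_k,\tilde a_k,e_k,\tilde e_k,J_k$ are positive. The function $s_k$ is positive there except for a simple zero at $p_n$. At $F=0$, (2.5) gives $F_k\ge0$ and $d_k>0$ on $[0,p_n]$. By (2.6), the quotient $\partial_Fd_k/(p_n-p)$ extends to a positive continuous function on $[0,p_n]$.

Apply Lemma 3 with $K=[0,p_n]\times\{0\}$. For small $\varepsilon$, the $\lambda_k$ are positive and simple on $K$. At $p=p_n$ the vector $\varphi$ vanishes, so $G_F=G$ and $r_k(p_n)=0$ exactly. Therefore, as $\varepsilon\to0$,

$$\frac{r_k(p)}{\mu_k(p_n-p)}=-\int_0^1\frac{\partial_p\partial_F\lambda_k}{\mu_k}\big(p+t(p_n-p),0\big)\,dt\ \longrightarrow\ \frac{\partial_Fd_k(p,0)}{p_n-p}$$

uniformly on $[0,p_n)$. For small $\varepsilon$, all $r_k$ are thus positive on $[0,p_n)$. By (3.2), this proves (b).

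At the optimal load $H\equiv0$, so $\chi=(c+b\sigma)C(\sigma^2)$. All $n$ pairs of oscillatory eigenvalues reach the imaginary axis together.

### 3.3 The lower bound

Take any design and let $0\le p<p_1$. Then $S(t,x)>0$ for all $t<x$. Lemma 1 gives $D_n(p,0)>0$, so $\chi$ has degree $2n+1$. Also $\chi(0)=c\ne0$. We show that $\chi$ has no other root on the imaginary axis.

Suppose $\chi(i\omega)=0$ with $\omega\neq0$ real. Then $C(-\omega^2)=H(-\omega^2)=0$. So $Z=I-\omega^2GM$ is singular and $\varphi^TM\operatorname{adj}(Z)\alpha=0$. At least one of the following holds:

- **(I)** $Zw=0$ and $\varphi^TMw=0$ for some real $w\ne0$;
- **(II)** $v^TZ=0$ and $v^T\alpha=0$ for some real $v\ne0$.

Indeed, (I) holds if the kernel of $Z$ has dimension at least two. Otherwise $\operatorname{adj}Z=wv^T$ for nonzero right and left null vectors.

In case (I), the forces $f=\omega^2Mw$ produce a moment with $u(0)=0$. Integrating from the base gives

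$$u(t)=u'(0)S(0,t)+\sum_{\alpha_j<t}f_jS(\alpha_j,t),\qquad f_j=\omega^2\mu_j\int_0^{\alpha_j}(\alpha_j-t)\frac{u(t)}{B(t)}\,dt.$$

If $u'(0)=0$, induction gives $f=0$, which is excluded. Otherwise we may take $u'(0)>0$. Induction then gives $f_j>0$ for all $j$ and $u>0$ on $(0,1]$. This contradicts $u(1)=0$.

In case (II), put $U(t)=\sum_iv_i(\alpha_i-t)_+$, so that $U(0)=U(1)=0$. Then

$$U(t)=U'(0)\,t+\sum_{\alpha_j<t}v_j(t-\alpha_j),\qquad v_j=\omega^2\mu_j\int_0^{\alpha_j}S(t,\alpha_j)\frac{U(t)}{B(t)}\,dt,$$

and the same induction gives a contradiction.

It remains to locate the roots at $p=0$. There $G$ is a positive definite Gram matrix and $\varphi=\alpha$. For an eigenvector $(w,\psi)$ with $f=-\sigma^2Mw$, equation (2.2) gives

$$\sigma^2w^*Mw+\sigma b|\psi|^2+\big(f^*Gf+c|\psi|^2\big)=0.$$

The coefficients are nonnegative and not all zero, so $\operatorname{Re}\sigma\le0$. By continuity, all roots lie in the open left half-plane for $0\le p<p_1$. This completes the proof of Theorem 1. ∎

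### 3.4 All optimal designs for a uniform column with two masses

For a uniform rod, Theorem 1 gives the maximum $\kappa=n\pi$, with $\alpha_j=j/n$. When $n=2$ the optimal masses can also be described completely.

Take $\alpha_1=\frac12$ and $\theta=\kappa/2\in(0,\pi)$. Since $D_2>0$, Section 3.3 shows that stability is first lost when (I) or (II) occurs.

Case (II) requires $v^TGM$ to be a multiple of $v^T=(2,-1)$. This is impossible, because both entries of

$$\kappa^3v^TG=(\sin\theta-\theta,\ \sin2\theta-2\sin\theta)$$

are negative.

Case (I) requires $f=\omega^2MGf$ for $f=(2\cos\theta,-1)^T$. Here $\kappa^3Gf=(\sin\theta-\theta,\ 2\theta(\cos\theta-1))^T$, so the condition is

$$\frac{\mu_1}{\mu_2}=\frac{4\theta\cos\theta\,(\cos\theta-1)}{\theta-\sin\theta}.$$

The right side vanishes at $\pi/2$ and has its maximum, numerically about $8.35$, inside $(\pi/2,\pi)$. A design attains $\kappa=2\pi$ if and only if $\alpha_1=\frac12$ and $\mu_1/\mu_2$ exceeds this maximum.

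### 3.5 Optimizing the profile together with the masses

**Corollary.** *Let the massless column on a viscoelastic support have stiffness $B=A^2$, where the cross-sectional area $A$ is continuous and positive and $\int_0^1A=1$. The supremum of $p_{\rm crit}$ over all such $A$ and all designs with $n$ masses is $\frac43\pi^2n^2$.*

*Proof.* By Theorem 1 we must find the supremum of $p_n$. The theorem of Keller and Tadjbakhsh [15, 16] states that a hinged column of length $\ell$ and volume $V$, with $B=A^2$, has first Euler load at most $\frac43\pi^2V^2/\ell^4$, and that this constant is sharp.

Apply it to the $n$ nodal intervals of the $n$th mode. This gives

$$1=\sum V_k\ge\frac{\sqrt{3p_n}}{2\pi}\sum\ell_k^2\ge\frac{\sqrt{3p_n}}{2\pi n}.$$

Conversely, take a positive profile whose first Euler load is close to $\frac43\pi^2$. Compress it lengthwise by the factor $n$, and join $n$ copies with alternate reflections. Odd reflection of its first mode gives the $n$th mode of the new column, at $n^2$ times the original load. ∎

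## 4. Bounds on the supremal load for the undamped clamped column

From now on the rod is uniform and rigidly clamped. Let $\kappa^*(n)$ be the supremum of $\sqrt{p_{\rm crit}}$ over all undamped designs. This is the quantity studied in [3].

**Theorem 2.** *For every $n\ge1$,*

$$\kappa_0+(n-1)\pi\le\kappa^*(n)\le(n+\tfrac12)\pi<\kappa_0+(n-1)\pi+0.22.$$

*Proof.* Stability requires $D_n(p,0)\ne0$, so the upper bound follows from Lemma 2(i). For the lower bound take

$$\alpha_k=\frac{\kappa_0+(k-1)\pi}{\kappa_0+(n-1)\pi},\qquad k=1,\dots,n. \tag{4.1}$$

If $\kappa<\kappa_0+(n-1)\pi$, then $\kappa\ell_1<\kappa_0$ and $\kappa\ell_k<\pi$ for $k\ge2$. By (2.4), all $a_k$ and $J_k$ are positive, and $s_k>0$ for $k\ge2$. Since $F_0=0$, the sign of $s_1$ plays no part in (2.5), and all $d_k$ are positive.

By Lemma 3, sufficiently graded masses give stability on any prescribed compact interval of such loads. ∎

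Formula (4.1) contains the value of $\alpha_1$ conjectured in [3]. For $n=3$ it also gives $\alpha_2\approx0.7085$, the value found there numerically.

Theorems 1 and 2 together show that a dissipative support, however stiff, lowers the supremum of $\kappa$ by an amount between $\kappa_0-\pi$ and $\pi/2$.

## 5. Bounds on the supremal load for the column with material viscosity

For a Kelvin–Voigt material the bending moment is $y''+\eta\dot y''$. In a motion proportional to $e^{\sigma\tau}$, the stiffness is multiplied by $E=1+\eta\sigma$. The eigenvalues are therefore the zeros of

$$Q(\sigma)=\det\big(I+\sigma^2E^{-1}G(p/E)M\big).$$

We say that a design *withstands* $\kappa$ if, for each $p\in[0,\kappa^2)$, the function $Q$ has no zero with positive real part for all sufficiently small $\eta>0$. Let $\kappa^*_{\rm KV}(n)$ be the supremum of the values withstood by designs with $n$ masses.

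**Theorem 3.** *For the uniform clamped column there is a constant $L_0$ such that, for every $n\ge1$,*

$$2.5\,n-L_0\le\kappa^*_{\rm KV}(n)<2.62\,(n+\tfrac12).$$

*The designs giving the lower bound have no eigenvalue in the closed right half-plane, up to that load, for any $\eta>0$.*

The lower bound is proved in Appendix A.

*Proof of the upper bound.* Suppose a design withstands $\kappa$. Fix $0<p<\min(\kappa^2,q_1)$ and write $D=D_n(\cdot,0)$. Then $C(z)=\sum C_m(p)z^m$ has degree $n$, with leading coefficient $D(p)\det M$. On bounded sets,

$$Q(\sigma)=C(\sigma^2)-\eta\sigma R(\sigma^2)+O(\eta^2),\qquad R(z)=\sum_m(mC_m+pC_m')z^m.$$

Fix a circle about the origin that encloses all zeros of $C(\sigma^2)$. For small $\eta$, let $\sigma_i$ be the zeros of $Q$ inside it. We have $Q(0)=1$ and $Q'(0)=0$, and the zeros of $C(\sigma^2)$ come in opposite pairs. The residue theorem and an integration by parts give

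$$\sum_i\frac1{\sigma_i}=\frac1{2\pi i}\oint\log\frac{Q(\sigma)}{C(\sigma^2)}\,\frac{d\sigma}{\sigma^2}=-\eta\Big(n+\frac{pD'(p)}{D(p)}\Big)+O(\eta^2).$$

The last step uses the value of $R/C$ at infinity. The left side has nonpositive real part, so $-pD'/D\le n$.

The function $D$ is entire of order at most $\frac12$. Hadamard's factorization and Lemma 2(i) now give

$$\sum_i\frac{p}{q_i-p}\le n.$$

The sum is unbounded as $p\uparrow q_1$, so $\kappa^2<q_1$. Let $p\uparrow\kappa^2$ and put $x=\kappa/((n+\frac12)\pi)<1$. The bound on $q_i$ in Lemma 2(i) gives

$$n\ge\int_{n+1/2}^\infty\frac{\kappa^2\,dt}{\pi^2t^2-\kappa^2}=(n+\tfrac12)\,x\operatorname{artanh}x.$$

Since $0.8339\operatorname{artanh}0.8339>1.001$, we have $x<0.8339$. Finally, $0.8339\,\pi<2.62$. ∎

## 6. A bound for all mass distributions in the presence of drag

Let the elastic clamped rod now experience a drag force $\gamma\dot y$ per unit length. Its mass may be any finite nonnegative measure $m$ on $[0,1]$. This includes the designs above and the columns of Beck and Pflüger. The eigenvalue problem is

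$$y''''+\kappa^2y''+y\,\nu=0,\qquad \nu=\gamma\sigma\,dx+\sigma^2m, \tag{6.1}$$

with $y(0)=y'(0)=0$ and $y''(1)=y'''(1+)=0$.

**Theorem 4.** *For every such $m$, every $\gamma>0$ and every $\kappa\in(2\pi,2\kappa_0)$, problem (6.1) has an eigenvalue with positive real part. In particular, $p_{\rm crit}\le4\pi^2$.*

*Proof.* Put $V(x)=(\kappa x-\sin\kappa x)/\kappa^3$. The solutions clamped at $0$ are spanned by $y_1,y_2$, defined by

$$y_j(x)=y_j^0(x)-\int_{[0,x)}V(x-t)\,y_j(t)\,d\nu(t),\qquad y_1^0=V',\quad y_2^0=V.$$

The eigenvalues are the zeros of

$$\Delta(\sigma)=(y_1''y_2'''-y_1'''y_2'')(1+).$$

We first bound the growth of $\Delta$. For $x\ge0$ we have $|V(x)|\le x^3$. A product of $r$ gaps of total length at most one is at most $r^{-r}\le1/r!$. Hence the $r$th term of the Volterra series is bounded by a constant times $\|\nu\|^r/(r!)^4$, where $\|\nu\|$ is the total variation.

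It follows that $y_j=O(\exp(4\|\nu\|^{1/4}))$. Differentiating the integral equation bounds $y_j''$ and $y_j'''$ with one more factor $1+\|\nu\|$. So $\Delta$ is entire of order at most $\frac12$.

Differentiating $y_1''y_2'''-y_1'''y_2''$ in $x$ and using (6.1) gives

$$\Delta(\sigma)=1+\int_{[0,1]}(y_1y_2''-y_2y_1'')\,d\nu.$$

Thus $\Delta(0)=1$. The mass enters only at order $\sigma^2$, and

$$\Delta'(0)=\gamma\int_0^1\frac{\sin\kappa x-\kappa x\cos\kappa x}{\kappa^3}\,dx=\frac{4\gamma}{\kappa^4}\sin\frac\kappa2\Big(\sin\frac\kappa2-\frac\kappa2\cos\frac\kappa2\Big).$$

This is negative for $2\pi<\kappa<2\kappa_0$. Hadamard's factorization gives $\Delta=\prod_i(1-\sigma/\sigma_i)$, so $\sum_i1/\sigma_i=-\Delta'(0)>0$. Some $\sigma_i$ therefore has positive real part. ∎

For $m=0$, problem (6.1) describes an inertia-free filament in a viscous fluid, whose numerically computed threshold lies between $37$ and $38$ [17]. This indicates that the constant $4\pi^2\approx39.48$ cannot be lowered much.

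## 7. Concluding Remarks

For a uniform undamped column, each added mass raises the supremal $\kappa$ by $\pi$ on average. A dissipative support preserves this rate and makes the optimization problem exactly solvable. Vanishing material viscosity lowers the rate to between $2.5$ and $2.62$. Uniform drag, acting alone, removes the growth altogether.

Each upper bound comes from summing over all modes in a way that cancels the masses. This avoids any need to follow individual eigenvalues along the nonsmooth stability boundary.

Several questions remain. We have not proved the upper bound conjectured in [3], or found the exact growth rate in Theorem 3. For $n\ge3$ we give no explicit value of the grading parameter in Theorem 1. Finally, our theorems do not cover several damping mechanisms acting together.

## Appendix A. The lower bound in Theorem 3

Rescale the length so that the target load is $p=1$. The target value of $\kappa$ is then the length of the rod. Choose spans

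$$\ell_k=\min(1+k\delta,\ 2.5),$$

where $\delta>0$ will be fixed independently of $n$. The total length is at least $2.5n-L_0$, with $L_0=\sum_{k\ge1}(1.5-k\delta)_+$.

Set $F=0$ and define

$$\Xi_k(p)=-p\,d_k'(p)/d_k(p).$$

We show that $|\Xi_k|<1$ on the closed unit disc, and then deduce stability.

**Step 1: reduction to a real load.** This step uses only that the spans are nondecreasing and shorter than $\pi$. Put $t_k=\pi^2/\ell_k^2>1$ and

$$h=d_k/s_k=a_k/s_k+F_{k-1}.$$

By (2.7), each summand is the ratio $y'/u$ at the right end of a supported beam. The first belongs to a single span hinged at its left end. The second belongs to the clamped beam on $[0,\alpha_{k-1}]$, and is zero if $k=1$. At that right end, integration by parts gives

$$u\,\overline{y'}=\int|y''|^2-p\int|y'|^2.$$

Hence the real meromorphic function $h$ maps the upper half-plane into itself. By (2.5), it is positive for real $p<t_k$.

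The Herglotz representation of $\log h$, whose imaginary part lies in $(0,\pi)$, therefore gives

$$\frac{h'(p)}{h(p)}=\int_{t_k}^\infty\frac{\xi(t)\,dt}{(t-p)^2},\qquad0\le\xi\le1.$$

The product formula for the sine gives the same expression for $-s_k'/s_k$, with $\xi$ replaced by $N(t)=\lfloor\sqrt{t/t_k}\rfloor\ge1$. Thus $d_k$ is holomorphic and nonzero for $|p|<t_k$, and

$$\Xi_k(p)=p\int_{t_k}^\infty\frac{N(t)-\xi(t)}{(t-p)^2}\,dt.$$

This function has nonnegative Taylor coefficients. For $|p|\le1$ we obtain

$$|\Xi_k(p)|\le\Xi_k(1)\le-\frac{s_k'(1)}{s_k(1)}=\tfrac12(1-\ell_k\cot\ell_k).$$

The right side is less than $0.96$ when $\ell_k\le2$.

**Step 2: spans longer than 2.** Consider the map $\Phi(F)=(J+aF)/(a+sF)$ from (2.5), at $p=1$ and for $1\le\ell\le2.5$. It sends $[0,\infty)$ into $[0,a/s]$. By (2.3),

$$0<\partial_F\Phi\le e^2/a^2\le\beta<1$$

for a constant $\beta$. Its fixed point is $\hat F=\sqrt{J/s}$, which is smooth in $\ell$ and $p$.

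Let $x_k=|F_k-\hat F(\ell_k)|$ and $z_k=|\partial_pF_k-\partial_p\hat F(\ell_k)|$, both at $p=1$. The recursion and its derivative in $p$ give

$$x_k\le\beta x_{k-1}+O(\delta),\qquad z_k\le\beta z_{k-1}+O(x_{k-1}+\delta).$$

Hence $x_k+z_k=O(\delta+k\beta^k)$. If $\ell_k>2$, then $k>1/\delta$, and so

$$\Xi_k(1)=\Xi(\ell_k)+O(\delta).$$

Here $\Xi=-p\,\partial_p\rho/\rho$, with $\rho=a+s\hat F=a+\sqrt{a^2-e^2}$. It depends only on $\theta=\ell\sqrt p$.

For equal spans the same contraction argument gives $\Xi_k\to\Xi$ at each $\theta\in(0,\pi)$. Step 1 then shows that $\Xi$ is nondecreasing, so it suffices to check that $\Xi(2.5)<1$.

Put $X=a/e$. From (2.4),

$$p\rho=\ell\Big(1-\frac{\sin\theta}{\theta}\Big)\big(X+\sqrt{X^2-1}\big),$$

$$\theta\frac{d}{d\theta}\log\Big(1-\frac{\sin\theta}\theta\Big)=X,\qquad\theta\frac{dX}{d\theta}=(X+1)\Big(\theta\cot\frac\theta2-X\Big).$$

Therefore

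$$2(1-\Xi)=X-\Big(X-\theta\cot\frac\theta2\Big)\sqrt{\frac{X+1}{X-1}}.$$

At $\theta=2.5$ we have $X=1.36802\ldots$ and $\theta\cot(\theta/2)=0.83068\ldots$, and the subtracted term is $1.3630\ldots$. So $\Xi(2.5)<1$.

Fix $\delta$ so small that $\Xi_k(1)<1$ for every $k$. By Step 1, $|\Xi_k|<1$ on the closed unit disc.

**Step 3: stability.** Apply Lemma 3 on $\{|p|\le1\}\times\{0\}$. For sufficiently graded masses, each $\lambda_k$ is nonzero on the disc and positive on $[-1,1]$, and $|p\lambda_k'/\lambda_k|<1$.

The argument of $p\lambda_k(p)$ therefore increases strictly from $0$ to $\pi$ along each upper semicircle about the origin. So $\operatorname{Im}(p\lambda_k(p))$ has the sign of $\operatorname{Im}p$ throughout the disc.

Now let $0<p\le1$, $\eta>0$ and $\operatorname{Re}\sigma\ge0$. Then $P=p/(1+\eta\sigma)$ lies in the disc, and

$$Q(\sigma)=\prod_k\Big(1+\frac{\sigma^2}{p}\,P\lambda_k(P)\Big).$$

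For real $\sigma$, every factor is positive. If $\operatorname{Im}\sigma>0$, then $\operatorname{Im}(P\lambda_k(P))<0$, whereas $\operatorname{Im}(-p/\sigma^2)\ge0$, so no factor vanishes. The case $\operatorname{Im}\sigma<0$ follows by conjugation.

At $p=0$ the zeros satisfy $\lambda_k(0)\sigma^2+\eta\sigma+1=0$, and so lie in the open left half-plane. ∎
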